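# ADMM for the Lifted $\ell_1$ Model Rejects Spurious Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave penalties promote sparsity, but they create spurious local minimizers at which reweighted $\ell_1$ methods stop. We prove that such points repel the alternating direction method of multipliers (ADMM) for the constrained lifted $\ell_1$ model. Take a Gaussian $m\times n$ matrix with $m\le n/3$ proportional to $n$, a smoothed $\ell_p$ penalty, and a penalty parameter between a constant and $cn$. Then the sparsest solution attracts a ball of radius proportional to $\sqrt n$, and every other fixed point is unstable. The sparsity may be any fixed fraction of $m$ below one. Under arbitrarily small random errors, the iterates can converge only to the sparsest solution, and on noisy data they do not converge at all. These results follow from an instability theorem that holds for a large class of liftings simultaneously and whose range of penalty parameters has optimal order.

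## 1. Introduction

Compressed sensing seeks a sparse vector from an underdetermined linear system, ideally by solving
$$\min_x\|x\|_0\quad\text{s.t.}\quad Ax=b,\qquad A\in\mathbb R^{m\times n}.\tag{1.1}$$
For a Gaussian matrix, a fixed signal $x^*$ is the unique solution as soon as $m>\|x^*\|_0$. The $\ell_1$ relaxation needs more measurements by a logarithmic factor [5]. This gap has motivated concave penalties such as $\ell_p$ [2], log-sum [1] and MCP [22]. Rahimi, Kang and Lou [14] unified them in the lifted $\ell_1$ model
$$\min_{x,\;u\ge0}\ \langle u,|x|\rangle+\sum_i g(u_i;\alpha)\quad\text{s.t.}\quad Ax=b.\tag{1.2}$$
They related its global minimizers to (1.1) and proposed an ADMM with penalty parameter $\rho$. In their experiments it compared favorably with the difference of convex algorithm (DCA), which here is reweighted $\ell_1$ minimization. They left open whether the constrained ADMM converges.

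A statement about global minimizers says little about what an algorithm returns. For the $\ell_p$ penalty, every basic solution of $Ax=b$ is a local minimizer [8]. The convergence theory of nonconvex ADMM guarantees stationarity when $\rho$ is large, either with a smooth block [16, 17] or, recently, without one [7, 21]. Saddle avoidance theorems [3, 11] exclude some stationary points, but never a local minimizer. Even for message passing with concave penalties, the predicted recovery thresholds remain above the information-theoretic limit [13].

We show that ADMM distinguishes among local minimizers. Near a fixed point it behaves like a system of oscillators, damped by the constraint and excited by the concavity. A sparse solution uses well-conditioned columns, so the damping wins. Every other feasible point uses at least $m$ columns, which are nearly dependent, so the excitation wins. We make three contributions.

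- We prove that all dense fixed points are unstable, except those at which the penalty has curvature $O(\rho/n)$ on nearly $m$ entries (Theorems 3.2 and 3.5). The order $\rho/n$ is optimal (Theorem 3.9).
- For the smoothed $\ell_p$ penalty there are no exceptions. If $\|x^*\|_0\le(1-\beta)m$, with any fixed $\beta>0$, then $x^*$ is attracting, and it is the only possible limit under arbitrarily small random errors (Theorem 3.7).
- For $\rho\le cn$, no convergence theorem that tolerates summable errors can hold for the constrained ADMM. This applies in particular to the quadratic lifting used in [14] (Theorem 3.8).

We do not prove that ADMM reaches $x^*$ from an arbitrary starting point. The results identify where it can stop.

The closest earlier analysis is the linearization of Douglas–Rachford splitting for convex problems through principal angles [4, 12]. There, a small angle only slows convergence. The idea that dynamical stability selects among minimizers appears for stochastic gradient descent in [20]. The ability of Douglas–Rachford maps to leave near-solutions of feasibility problems is exploited in [6]. In our setting the spurious minimizers are true fixed points, and exponentially many of them must be treated at once.

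Section 2 sets up the iteration and derives a deterministic stability test. Section 3 contains the main theorems. Section 4 compares ADMM with DCA, and Section 5 concludes. Two random matrix estimates are proved in the Supplement.

## 2. The Lifted $\ell_1$ Model and Its ADMM

### 2.1. Definitions and Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and assume that any $m$ columns of $A$ are independent. Set
$$Q=A^T(AA^T)^{-1}A,\qquad P=I-Q,\qquad x^\dagger=A^T(AA^T)^{-1}b.$$
Minimizing (1.2) over the weights gives $u_i=u(|x_i|)$ for a scalar function $u$. The remaining objective is $F(x)=\sum_i f(|x_i|)$, with $f'=u$.

**Definition 2.1.** A continuous nonincreasing weight $u:[0,\infty)\to[0,\infty]$ is *admissible* if, for some $\tau\in(0,\infty]$, it is positive, finite and real analytic on $(0,\tau)$, and zero on $[\tau,\infty)$. Its *curvature* is $\kappa(t)=-u'(t)$ on $(0,\tau)$, and $\kappa(t)=0$ for $t\ge\tau$.

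Let $\operatorname{shrink}(z,w)=\operatorname{sign}(z)\odot\max(|z|-w,0)$. The constrained ADMM of [14] is
$$\begin{aligned}x^{k+1}&=\operatorname{shrink}\big(y^k-v^k/\rho,\ u(|x^k|)/\rho\big),\\ y^{k+1}&=P(x^{k+1}+v^k/\rho)+x^\dagger,\\ v^{k+1}&=v^k+\rho(x^{k+1}-y^{k+1}).\end{aligned}$$
After one sweep, $Qy^k=x^\dagger$ and $Pv^k=0$. Hence $z^k=y^k-v^k/\rho$ determines both variables, and the iteration becomes
$$\begin{aligned}x^{k+1}&=\operatorname{shrink}\big(z^k,\ u(|x^k|)/\rho\big),\\ z^{k+1}&=Px^{k+1}+Q(z^k-x^{k+1})+x^\dagger+e^k,\end{aligned}\tag{2.1}$$
with $e^k=0$.

We also allow errors with $\sum_k\|e^k\|\le1$. We call them *random errors* if they are independent of one another, of the data and of the starting point, and if infinitely many of them have a density. They may be as small and as rare as desired.

To cover an adaptive $\alpha$, we allow step $k$ to use a prescribed admissible weight $u_k$. The schedule is *convergent* if $t_k\to t$ implies $u_k(t_k)\to u(t)$, and also $u_k'(t_k)\to u'(t)$ when $t\notin\{0,\tau\}$. The weight is constant unless a schedule is mentioned.

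A pair $(x,z)$ is a fixed point of the exact iteration if and only if $s=\rho(z-x)$ satisfies the stationarity conditions
$$Ax=b,\quad s\in\operatorname{range}(A^T),\quad s_i=\operatorname{sign}(x_i)u(|x_i|)\ \ (x_i\ne0),\quad |s_i|\le u(0)\ \ (x_i=0).\tag{2.2}$$

**Definition 2.2.** Fix $\beta\in(0,1)$ and $K>0$. A fixed point is

- *dense* if $\|x\|_0\ge m$;
- *nondegenerate* if the inequalities in (2.2) are strict and no $|x_i|$ equals $\tau$, in which case the iteration map is smooth near it;
- *unstable* if it is nondegenerate and the Jacobian $J$ of that map has an eigenvalue of modulus greater than one;
- *saturated* if more than $(1-\beta)m$ nonzero entries satisfy $\kappa(|x_i|)<K\rho/n$.

The constant $K$ is chosen in Theorem 3.2. It does not depend on $n$ or on the lifting.

### 2.2. Connections to Sparsity Promoting Models

The following weights are admissible. The last column gives the size of the entries $t=|x_i|$ that count toward saturation.

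| Model | $g(u;\alpha)$ | $u(t)$ | Saturating entries |
|---|---|---|---|
| smoothed $\ell_p$, $0<p<1$ | $\alpha u+\frac{1-p}{p}u^{p/(p-1)}$ | $(t+\alpha)^{p-1}$ | $t+\alpha>\big(\frac{(1-p)n}{K\rho}\big)^{1/(2-p)}$ |
| log-sum | $\alpha u-\log u$ | $(t+\alpha)^{-1}$ | $t+\alpha>\big(\frac{n}{K\rho}\big)^{1/2}$ |
| transformed $\ell_1$ | $\alpha u-2\sqrt{\alpha u}$ | $\alpha(t+\alpha)^{-2}$ | $t+\alpha>\big(\frac{2\alpha n}{K\rho}\big)^{1/3}$ |
| MCP ($g_2$ in [14]) | $\alpha(u^2/2-u)$ | $(1-t/\alpha)_+$ | $t\ge\alpha$, if $\alpha\rho\le n/K$ |

In the first three rows, for fixed $\rho$, a saturated point has nearly $m$ entries that grow like a power of $n$. In each row, $\alpha^k\to\alpha>0$ gives a convergent schedule. The first row also permits $\alpha=0$, which is the $\ell_p$ model.

### 2.3. Properties of the Fixed Points

At a nondegenerate fixed point with support $S$, put
$$G=Q_{SS},\qquad C=\rho^{-1}\operatorname{diag}\big(\kappa(|x_i|)\big)_{i\in S},$$
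and define
$$\Pi(\mu)=\mu^2\big(I+\tfrac12C-\tfrac34G\big)+\mu(G-C)+G.\tag{2.3}$$
This pencil has stiffness $G$ and damping $G-C$. Its leading coefficient is at least $I/4$, and $\Pi(2)=4I$.

**Lemma 2.3.** *If $\det\Pi$ has a zero with positive real part, the fixed point is unstable. If $|S|=m$ and $G\succ C$, all eigenvalues of $J$ lie in the open unit disc.*

*Proof.* Let $D$ be the coordinate projection onto $S$, and extend $C$ by zero. Then $J(\xi,\zeta)=(\xi',\zeta')$, where
$$\xi'=D(\zeta+C\xi),\qquad \zeta'=P\xi'+Q(\zeta-\xi').\tag{2.4}$$
For $\lambda\notin\{0,1\}$, the eigenvalue equation says that $\xi$ is supported on $S$, that $\zeta=P\xi-\frac{\lambda}{\lambda-1}Q\xi$, and that
$$\big[(\lambda-1)^2I-(\lambda-1)C+(2\lambda-1)G\big]\xi_S=0.$$
With $\lambda=(2+\mu)/(2-\mu)$, the bracket equals $(1-\mu/2)^{-2}\Pi(\mu)$. Since $\operatorname{Re}\mu>0$ corresponds to $|\lambda|>1$, the first assertion follows.

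Now let $|S|=m$, so that $G\succ0$. A zero $\mu$ of $\det\Pi$, with complex unit null vector $\xi$, satisfies
$$\big(1+\tfrac12\gamma-\tfrac34q\big)\mu^2+(q-\gamma)\mu+q=0,\qquad q=\bar\xi^TG\xi,\quad\gamma=\bar\xi^TC\xi.\tag{2.5}$$
Thus $\operatorname{Re}\mu$ has the sign of $\gamma-q$, which is negative if $G\succ C$. The value $\lambda=-1$ is not an eigenvalue, because the bracket is positive definite there. If $\lambda=1$, then (2.4) gives $Q\xi=0$, so $\xi=0$. It follows that $\zeta\in\operatorname{range}(A^T)$ and $\zeta_S=0$, so $\zeta=0$. ∎

The matrices $G$ and $C$ need not commute, and indefinite damping alone does not force instability. The next lemma shows that stability restricts the small eigenvalues of $G$ collectively. It needs no upper bound on $C$.

**Lemma 2.4.** *Let $|S|=m$ and $G+C\succeq2r^2I$, with $0<r\le0.01$. Put $\Lambda(t)=\log\det(I+t^2G^{-1})$. If $\det\Pi$ has no zero with positive real part, then*
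$$\Lambda(t)-1.1\,mt\le\frac{2t^2}{r^2}\big(\Lambda(r)+mr\big)\qquad(0<t\le r).\tag{2.6}$$

*Proof.* Let $\mu_1,\dots,\mu_{2m}$ be the zeros. For each of them, (2.5) gives $0\le\gamma\le q\le1$. The leading coefficient in (2.5) then lies in $[1/4,1]$, and the discriminant is at most $q^2-q\le0$. Therefore
$$|\mu_j|^2\ge q\ge(q+\gamma)/2\ge r^2.$$
Set $\Psi(t)=\frac12\sum_j\log(1+t^2/|\mu_j|^2)$. Since $y/2\le\log(1+y)\le y$ on $[0,1]$, we have $\Psi(t)\le(2t^2/r^2)\Psi(r)$.

From $\det\Pi(\mu)=\det G\,\prod_j(1-\mu/\mu_j)$ and $\operatorname{Re}\mu_j\le0$ we obtain
$$\log\frac{|\det\Pi(-t)|}{\det G}\le\Psi(t),\qquad \Psi(r)\le\log\frac{|\det\Pi(r)|}{\det G}.$$
By (2.3), $\Pi(-t)\succeq(1-t-t^2)(G+t^2I)$. Hence $\Psi(t)\ge\Lambda(t)-1.1\,mt$.

The pencil is positive definite at $0$ and nonsingular on the positive axis, so $\Pi(r)\succ0$. Also $\Pi(r)\preceq(1+r)(G+r^2I)$. Hence $\Psi(r)\le\Lambda(r)+mr$. Combining the three bounds on $\Psi$ proves (2.6). ∎

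## 3. Stability and Convergence Analysis

Fix $\delta\in(0,1/3]$ and $\beta\in(0,1)$. From now on, $A$ has independent standard Gaussian entries,
$$\delta n\le m\le n/3,$$
and $n$ is sufficiently large. Constants may depend on $\delta$ and $\beta$. Any further dependence is indicated.

### 3.1. Instability of Dense Fixed Points

**Lemma 3.1.** *There are constants $K_0,K_1\ge1$ and $\varepsilon,c\in(0,1)$, and an event $\mathcal E$ of probability at least $1-e^{-cn}$, on which $\|A\|\le2\sqrt n$ and the following hold.*

*(i) $\|h\|\le K_1(\|Qh\|+\|h_{T^c}\|)$ for all $h\in\mathbb R^n$ and all $|T|\le(1-\beta/2)m$.*

*(ii) With $r=\sqrt{K_0/n}$ and $t=\varepsilon r$, inequality (2.6) fails for $G=Q_{SS}$, for every $S$ of size $m$.*

The proof is in the Supplement.

**Theorem 3.2 (Instability).** *Let $K=4K_0K_1^2$. On $\mathcal E$, simultaneously for all $b$, all $\rho>0$ and all admissible weights, every dense nondegenerate fixed point is saturated or unstable.*

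*Proof.* Suppose the point is not saturated, and let $T=\{i\in S:\kappa(|x_i|)<K\rho/n\}$. For $\xi$ supported on $S$ and $n\ge K$, Lemma 3.1(i) gives
$$\|\xi\|^2\le2K_1^2\big(\|Q\xi\|^2+\|\xi_{S\setminus T}\|^2\big)\le\frac{2K_1^2n}{K}\,\xi_S^T(G+C)\xi_S.$$
Thus $G+C\succeq2r^2I$. If $|S|=m$, Lemmas 2.4 and 3.1(ii) show that $\det\Pi$ has a zero with positive real part.

If $|S|>m$, choose a real unit vector $\xi\in\ker G$. Then $\xi^TC\xi>0$, so $\xi^T\Pi(\mu)\xi<0$ for small $\mu>0$. Since $\Pi(2)\succ0$, the determinant vanishes somewhere in $(0,2)$. In both cases Lemma 2.3 applies. ∎

### 3.2. Possible Limits of ADMM

Let $b=Ax^*+\nu$, where $x^*$ and the noise $\nu$ are fixed independently of $A$, and $\|x^*\|_0<m$.

**Lemma 3.3.** *Fix an admissible weight. For almost every $A$, every feasible $x\ne x^*$ has at least $m$ nonzero entries. Moreover, every dense fixed point having an entry with $0<|x_i|<\tau$ is nondegenerate.*

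*Proof.* Let $|T|<m$. The event $b\in\operatorname{range}(A_T)$ has probability zero unless $\nu=0$ and $\operatorname{supp}x^*\subseteq T$. In that case $x^*$ is the only solution supported on $T$. This proves the first assertion.

Consider a degenerate fixed point of the stated kind. Write $s=A^Tw$ and $h=x-x^*$. Both $w$ and $h$ are nonzero. Define
$$T=\{i:|s_i|=u(|x_i|)\},\qquad U=\{i:|x_i|\notin\{0,\tau\}\}.$$
Degeneracy means that $U\subsetneq T$. Fix $T$ and $U$, the values $(x_i,s_i)$ on $T\setminus U$, and the component of $\mathbb R\setminus\{0,\pm\tau\}$ containing each $x_i$, $i\in U$. There are finitely many such choices, and for each of them $s_T$ is an analytic function of $x_U$.

Given the $m+|U|$ parameters $(w,x_U)$, the matrix satisfies the affine equations
$$Ah=\nu,\qquad A_T^Tw=s_T.$$
If $\operatorname{supp}x^*\not\subseteq T$, these $m+|T|$ equations are independent. The matrices in question then lie in the smooth image of a manifold of dimension less than $mn$, which is a null set.

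If $\operatorname{supp}x^*\subseteq T$, the equations have exactly one linear relation, and solvability requires
$$\langle s_T,h_T\rangle=\langle w,\nu\rangle.\tag{3.1}$$
Dropping one redundant equation locally gives a manifold of triples $(w,x_U,A)$ of dimension at most $mn$. It therefore suffices to show that (3.1) defines a null set of parameters. This is clear if $\nu\ne0$.

Let $\nu=0$. Up to a constant, the left side of (3.1) is a sum over $i\in U$ of analytic functions $u(t)\big(t-\operatorname{sign}(x_i)x_i^*\big)$ of $t=|x_i|$. We need one of them to be nonconstant. If $\tau<\infty$, take an entry in $(0,\tau)$. Its term tends to zero at $\tau$ and is not identically zero. If $\tau=\infty$, degeneracy forces $u(0)<\infty$. Take $i\in\operatorname{supp}x\setminus\operatorname{supp}x^*$. Its term $tu(t)$ is positive and tends to zero at $0$. ∎

The next lemma is the classical invariant cone argument. At an unstable point, write $\mathbb R^{2n}=E_+\oplus E_-$ for the invariant subspaces of $J$ belonging to $|\lambda|>1$ and $|\lambda|\le1$.

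**Lemma 3.4.** *Consider an unstable fixed point, a convergent schedule and a vector $d\notin E_-$. There are an open neighborhood $\mathcal N$ of the point and an index $k_0$ with the following property. For any $k\ge k_0$ and any given errors $e^k,e^{k+1},\dots$, each line parallel to $d$ contains at most one state at time $k$ whose orbit stays in $\mathcal N$.*

*Proof.* Choose $a>a'>1$ and norms such that $J$ expands $E_+$ by at least $a$ and has norm at most $a'$ on $E_-$. Scale them so that $\|d_+\|\ge\|d_-\|$, and use their maximum on $\mathbb R^{2n}$.

Fix $0<\eta<(a-a')/2$. On a small ball $\mathcal N$, for all large $k$, the iteration map minus $J$ is $\eta$-Lipschitz. If the difference $\Delta$ of two states in $\mathcal N$ satisfies $\|\Delta_+\|\ge\|\Delta_-\|$, the next difference satisfies
$$\|\Delta_+'\|\ge(a-\eta)\|\Delta_+\|\ge(a'+\eta)\|\Delta_+\|\ge\|\Delta_-'\|.$$
A nonzero difference parallel to $d$ therefore grows geometrically until one orbit leaves $\mathcal N$. ∎

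**Theorem 3.5 (Possible limits).** *Fix an admissible weight $u$. For almost every $A\in\mathcal E$ and every $\rho>0$, the following hold.*

*(i) Every fixed point with $x\ne x^*$ is saturated or unstable.*

*(ii) Run (2.1) from any starting point, with a convergent schedule and random errors. Almost surely, if $(x^k,z^k)$ converges, its limit is saturated or has $x=x^*$. If $u(0)<\infty$, it suffices that $x^k$ converges.*

*(iii) For the $\ell_p$ weight $u(t)=t^{p-1}$, the same conclusion about the limit of $(x^k,z^k)$ holds without errors, for Lebesgue almost every starting point.*

*Proof.* (i) Such a point is dense by Lemma 3.3. If it is not saturated, it has an entry of positive curvature, so it is nondegenerate. Theorem 3.2 applies.

(ii) At an unstable point there is a vector $d=(0,\zeta)\notin E_-$. Otherwise, invariance of $E_-$ and (2.4) would give
$$E_-\supseteq\mathbb R^S\times\mathbb R^n\supseteq\operatorname{range}J\supseteq E_+.$$
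Using these vectors, cover the unstable fixed points by countably many neighborhoods from Lemma 3.4. Fix one neighborhood and an index $k\ge k_0$ for which $e^k$ has a density. Condition on all other errors. The values of $e^k$ that keep the orbit in the neighborhood from time $k+1$ onward meet each line parallel to $\zeta$ at most once. By Fubini's theorem they have probability zero. A countable union excludes all unstable limits. Every limit is a fixed point, so (i) gives the conclusion.

Suppose now that $u(0)<\infty$ and $x^k\to x\ne x^*$. The shrinkage formula shows that $z^k$ is bounded. Since
$$Qz^{k+1}-Qz^k\to x^\dagger-Qx,$$
the point $x$ is feasible, and its support $S$ has at least $m$ elements. By (2.1), both $z_S^k$ and $Pz^k$ converge, so $(Qz^k)_S$ converges. Restriction to $S$ is injective on $\operatorname{range}(A^T)$. Hence $z^k$ converges.

(iii) Since $u(0)=\infty$, supports can only shrink. After one step the state lies in some
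$$M_S=\{(x,z):\operatorname{supp}x=S,\ Pz=Px\},$$
with coordinates $(x_S,Qz)$. With all signs fixed, a step from $M_S$ to $M_{S'}$ is the analytic map $(x_S,Qz)\mapsto(x'_{S'},Qz)$ followed by an invertible shear. We have
$$\partial x'_{S'}/\partial x_{S'}=P_{S'S'}+\rho^{-1}\operatorname{diag}\big(\pm\kappa(|x_i|)\big).$$
This matrix is invertible when all the entries of $x_{S'}$ are small, and hence almost everywhere in each orthant. So the step is a submersion almost everywhere, and preimages of null sets are null. The same holds for the first step from $\mathbb R^{2n}$, where only the diagonal term appears.

At an unstable point with support $S$, the space $E_+$ is tangent to $M_S$ by (2.4). Lemma 3.4 with $0\ne d\in E_+$ shows that the states of $M_S$ that stay near this point form a null subset of $M_S$. Countable unions finish the proof. ∎

### 3.3. Exact Recovery Analysis

Let $|S|\le(1-\beta)m$. Apply Lemma 3.1(i) with $T$ equal to $S$ together with the $\lfloor\beta m/2\rfloor$ largest remaining entries of $h$. This gives
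$$\|h\|\le K_2\big(\|Qh\|+\|h_{S^c}\|_1/\sqrt n\big),\qquad K_2=K_1\sqrt{2/(\beta\delta)}.\tag{3.2}$$

**Theorem 3.6 (Attraction).** *Let $A\in\mathcal E$ and $b=Ax^*$, where $S=\operatorname{supp}x^*$ has at most $(1-\beta)m$ elements. Let $u$ be $L$-Lipschitz, and assume*
$$2K_2\|u(|x_S^*|)\|\le u(0)\sqrt n,\qquad \rho\ge3LK_2^2.\tag{3.3}$$
*Then there is a fixed point $(x^*,z^*)$ such that $x^k\to x^*$ whenever*
$$\|(x^0,z^0)-(x^*,z^*)\|+\sum_k\|e^k\|\le\frac{u(0)\sqrt n}{9K_2L}.$$

*Proof.* Put $s_S^*=\operatorname{sign}(x_S^*)\odot u(|x_S^*|)$. For $h\in\ker A$, (3.2) and (3.3) give
$$|\langle s_S^*,h_S\rangle|\le\tfrac12u(0)\|h_{S^c}\|_1.$$
By the Hahn–Banach theorem, $s_S^*$ extends to a vector $s^*\perp\ker A$ with $\|s_{S^c}^*\|_\infty\le u(0)/2$. Then $z^*=x^*+s^*/\rho$ gives a fixed point. Define
$$V_k=\|z^k-z^*\|^2+\frac L\rho\|x^k-x^*\|^2.$$

Consider an exact step with $\sqrt{V_k}\le u(0)\sqrt n/(9K_2L)$. Write $h=x^{k+1}-x^*$, $s=\rho(z^k-x^{k+1})$ and $d=(s-s^*)/\rho$. Shrinkage is 1-Lipschitz in each argument and $L\le\rho$, so
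$$\|h\|\le\sqrt{2V_k}\le\frac{u(0)\sqrt n}{6K_2L}.\tag{3.4}$$
Since $z^k-z^*=h+d$ and $z^{k+1}-z^*=Ph+Qd$,
$$\|z^k-z^*\|^2-\|z^{k+1}-z^*\|^2=\|Qh\|^2+\|Pd\|^2+2\langle h,d\rangle.$$
We have $s=u(|x^k|)\odot\sigma$ with $\sigma_i\in\partial|x_i^{k+1}|$. Replacing $u(|x^k|)$ by $u(|x^*|)$ changes $s$ by at most $L\|x^k-x^*\|$. Monotonicity of $\partial|\cdot|$ on $S$, and the bound on $s^*$ off $S$, then give
$$\langle h,s-s^*\rangle\ge\tfrac12u(0)\|h_{S^c}\|_1-L\|x^k-x^*\|\,\|h\|.$$
Consequently,
$$V_k-V_{k+1}\ge\|Qh\|^2+\frac{u(0)}\rho\|h_{S^c}\|_1-\frac{2L}\rho\|h\|^2.$$
Inequality (3.2) implies $\|h\|^2\le K_2^2\|Qh\|^2+2K_2\|h\|\|h_{S^c}\|_1/\sqrt n$. By (3.3) and (3.4), the first two terms on the right of the last display are together at least $(3L/\rho)\|h\|^2$. Thus $V_{k+1}\le V_k-(L/\rho)\|h\|^2$.

An error increases $\sqrt{V_{k+1}}$ by at most $\|e^k\|$, so the assumed bound on $V_k$ persists. Summing over $k$ gives $\sum_k\|x^k-x^*\|^2<\infty$. ∎

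We now combine attraction and instability, for the signal model used in the experiments of [14].

**Theorem 3.7 (Only the sparsest solution can be a limit).** *Fix $p\in(0,1)$. Let $x^*$ be independent of $A$, with at most $(1-\beta)m$ nonzero entries, which are independent standard Gaussians. Let $b=Ax^*$. There are $\alpha\in(0,1]$ and $\rho_0,c>0$, depending only on $\delta,\beta,p$, such that the following hold with probability tending to one, for the weight $u(t)=(t+\alpha)^{p-1}$ and every $\rho\in[\rho_0,cn]$.*

*(i) The signal $x^*$ is the unique solution of (1.1), and $x^k\to x^*$ from every start within distance $c\sqrt n$ of a certain fixed point $(x^*,z^*)$.*

*(ii) Every fixed point with $x\ne x^*$ is unstable.*

*(iii) From any start, under random errors, almost surely $x^k$ either converges to $x^*$ or does not converge.*

*Proof.* Uniqueness follows from Lemma 3.3. The first condition in (3.3) reads
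$$\frac1n\sum_{i\in S}(1+|x_i^*|/\alpha)^{2p-2}\le\frac1{4K_2^2}.$$
The summands lie in $[0,1]$, and their mean tends to zero with $\alpha$. For a small fixed $\alpha$, the condition therefore holds with probability tending to one. Theorem 3.6, with $L=(1-p)\alpha^{p-2}$ and $\rho_0=3LK_2^2$, proves (i).

By Theorem 3.5, it remains to exclude saturated points. With probability tending to one, $\|x^\dagger\|\le\|x^*\|\le R\sqrt n$ with $R=2$. At any fixed point, $s\perp\ker A$ and $\|s\|_\infty\le u(0)$. Hence
$$\sum_i|x_i|u(|x_i|)=\langle s,x\rangle=\langle s,x^\dagger\rangle\le\alpha^{p-1}Rn.\tag{3.5}$$
Put $t_0=((1-p)n/(K\rho))^{1/(2-p)}$. If $t_0\ge2\alpha$, the left side of (3.5) is at least $(1-\beta)m\,t_0^p/2$ at a saturated point. This is impossible when $\rho\le cn$ and $c$ is small. ∎

### 3.4. Noisy Data and the Penalty Parameter

The same mechanism bears on the convergence question of [14].

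**Theorem 3.8 (Nonconvergence).** *Let $b=Ax^*+\nu$ as in Section 3.2, with $\nu\ne0$, and fix $R>0$. For almost every $A\in\mathcal E$ with $\|x^\dagger\|\le R\sqrt n$, under random errors,* $x^k$ *almost surely fails to converge in each of the following cases.*

*(i) $u(t)=(t+\alpha)^{p-1}$ with $\alpha>0$, $0<p<1$ and $\rho\le c(\alpha,p,R)\,n$, from any start. In this case every fixed point is unstable.*

*(ii) $u(t)=(1-t/\alpha)_+$ with $\alpha\ge\alpha_0(R)$ and $1\le\rho\le n/(K\alpha)$, from any start with $\|x^0\|,\|z^0\|\le R\sqrt n$.*

*Proof.* The vector $x^*$ is infeasible, so Theorem 3.5 leaves only saturated limits. In case (i), they are excluded by (3.5), as before.

In case (ii), a saturated point has norm at least $\alpha\sqrt{(1-\beta)\delta n}$. Put $B=4K_2(R+3)$ and $B'=B+R+4$. It suffices to prove that, for $\alpha\ge2K_2B'$ and all $k$,
$$\|x^k\|\le B'\sqrt n,\qquad \|Pz^k\|\le B\sqrt n+\sum_{j<k}\|e^j\|.$$
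Both bounds hold for $k=0$. Assume them at step $k$, and write $x=x^{k+1}$ and $s=\rho(z^k-x)$. At every step $\|s\|_\infty\le1$, so (2.1) gives $\|Qz^k\|\le(R+2)\sqrt n$ and $\|Qx\|\le(R+3)\sqrt n$. Using $u(t)\ge1-t/\alpha$ and (3.2) with $S=\emptyset$,
$$\langle Px,s\rangle\ge\|x\|_1-\frac{\|x^k\|\|x\|}\alpha-\sqrt n\|Qx\|\ge\frac{\sqrt n\|x\|}{2K_2}-2(R+3)n.$$
This is nonnegative if $\|x\|\ge B\sqrt n$. Since $Pz^k=Px+Ps/\rho$, we obtain
$$\|Px\|\le\max\{B\sqrt n,\|Pz^k\|\}.$$
Both bounds follow at step $k+1$. ∎

For the quadratic lifting, Theorem 3.2 shows that a nondegenerate fixed point with $m$ nonzero entries, all of size below $\alpha$, is unstable when $\alpha\rho\le n/K$. Only the constant can be improved.

**Theorem 3.9 (Optimality of the order).** *For every $\eta>0$ there is $c_\eta>0$ such that, with probability at least $1-\eta$ for large $n$, some $S$ of size $m$ satisfies*
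$$Q_{SS}\succ(c_\eta/n)I.\tag{3.6}$$
*On this event, let $u(t)=(1-t/\alpha)_+$ and $\alpha\rho\ge n/c_\eta$. Then for some $b$ there is an asymptotically stable nondegenerate fixed point with $m$ nonzero entries, all in $(0,\alpha)$.*

*Proof.* Estimate (3.6) is proved in the Supplement. Let $x$ equal $\alpha(1-\epsilon)$ on $S$ and zero elsewhere, and put $b=Ax$. For small $\epsilon>0$, the vector $s=\epsilon A^TA_S^{-T}\mathbf 1$ satisfies (2.2) with strict inequalities. Since $C=I/(\alpha\rho)\prec G$, Lemma 2.3 applies. ∎

The order $1/n$ in (3.6) is the one that Goreinov, Tyrtyshnikov and Zamarashkin [9] conjectured for arbitrary orthogonal projections.

## 4. Comparison with the DCA Based Algorithm

For a fixed lifting, the DCA of [14] is
$$x^{k+1}\in\arg\min\{\langle u(|x^k|),|x|\rangle:Ax=b\}.$$
Its fixed points also satisfy (2.2), but their stability is different.

**Theorem 4.1.** *(i) Every nondegenerate stationary point with exactly $m$ nonzero entries is a strict local minimizer of $F$ on $\{Ax=b\}$. DCA reaches it in one step from a whole neighborhood.*

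*(ii) Consider the $\ell_p$ model with $b=Ax^*$, where $x^*$ is fixed, $1\le\|x^*\|_0<m$ and $\|x^*\|=O(\sqrt n)$. Almost surely, at least $\frac23\binom nm$ such points differ from $x^*$. If $\rho=o(n^{p/2})$, then with probability tending to one, all but a vanishing fraction of these spurious points are unstable for ADMM. Each remaining one satisfies $F(x)\ge c\,m(n/\rho)^{p/(2-p)}$, with $c=c(p)$, whereas $F(x^\dagger)=O(n)$.*

*Proof.* (i) For small $h\in\ker A$, (2.2) gives
$$F(x+h)-F(x)=\sum_{i\notin S}\big(f(|h_i|)-f(0)-s_ih_i\big)+o(\|h\|).$$
By nondegeneracy, the sum is at least a positive multiple of $\|h_{S^c}\|_1$. This norm controls $\|h\|$, because $A_S$ is invertible.

For $x'$ near $x$, the vector $s'=A^TA_S^{-T}\big(\operatorname{sign}(x_S)\odot u(|x_S'|)\big)$ satisfies $|s_i'|<u(|x_i'|)$ off $S$. It certifies that $x$ is the unique solution of the DCA subproblem at $x'$.

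(ii) There are at least $\binom{n-1}m\ge\frac23\binom nm$ sets $S$ of size $m$ that do not contain $\operatorname{supp}x^*$. By Lemma 3.3, each is exactly the support of a feasible point $x$. Since $u(0)=\infty$, that point is stationary and nondegenerate.

We have $\|x\|\le\|x^*\|(1+\|A_S^{-1}w\|)$ for a standard Gaussian vector $w$ independent of $A_S$. By (S.2) with $j=1$, the ratio $\|x\|/n$ is bounded in probability, uniformly in $S$. A saturated point has norm at least $c\sqrt m\,(n/\rho)^{1/(2-p)}$, which is of larger order than $n$. Markov's inequality shows that the saturated fraction tends to zero in probability, and Theorem 3.2 applies to all the others. The bounds on $F$ follow from the table and from Hölder's inequality. ∎

**Remark 4.2.** Spurious minimizers also occur for the fixed $\alpha$ of Theorem 3.7. Normalize $f(0)=0$, and suppose $\|x^*\|_0\ge m/2$. With probability tending to one, $F(x^*)\ge c_pm$, where $c_p$ depends only on $p$. The Gaussian quotient property [19] gives a feasible point with $\|x\|_1\le C_0\|b\|/\sqrt{\log(n/m)}$, for an absolute constant $C_0$. A basic $\ell_1$ minimizer has at most $m$ nonzero entries, so it satisfies
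$$F(x)\le\frac mp\Big(2C_0\big/\sqrt{\log(n/m)}\Big)^p.$$
This is less than $F(x^*)$ when $n/m$ is a large constant. In that regime even the global minimizer of the model is wrong. It repels ADMM, while $x^*$ attracts it.

## 5. Concluding Remarks

For the constrained lifted $\ell_1$ model, a moderate penalty parameter makes ADMM select fixed points by the conditioning of their supports. With a smoothed $\ell_p$ lifting, only the sparsest solution survives, at sparsity levels arbitrarily close to the information-theoretic limit. Any guarantee of convergence for general data that tolerates summable errors requires $\rho$ of order at least $n$.

The results have three limitations.

1. They do not exclude cycles or other nonconvergent orbits, so they give no polynomial-time recovery guarantee near that limit.
2. When $u(0)<\infty$, instability is a statement about the exact iteration, but our almost sure conclusions use random errors. Shrinkage is not invertible, and we removed the errors only for the $\ell_p$ weight.
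3. The mechanism needs curvature. It says nothing about the capped $\ell_1$ lifting $g_1$ of [14], and so cannot be the whole explanation of the experiments there.

Extensions to $m>n/3$ and to oversampled cosine matrices also remain open.

## Supplement

We use three published estimates for an $a\times\ell$ standard Gaussian matrix with $a\ge\ell$.

- **(G1)** Its singular values lie in $[\sqrt a-\sqrt\ell-t,\ \sqrt a+\sqrt\ell+t]$ with probability at least $1-2e^{-t^2/2}$ [18].
- **(G2)** For $\ell\ge2$, $\ \mathbb P(\sigma_{\min}\le t)\le\big(et\sqrt a/(a-\ell+1)\big)^{a-\ell+1}$ [10, Proposition A.3].
- **(G3)** If $a=\ell=m$ and $j\le m/2$, the $j$th smallest singular value is at least $c_0j/\sqrt m$ with probability at least $1-C_1e^{-c_0j^2}$, for absolute constants $c_0,C_1$ [15, Theorem 1.2].

We also need a lower tail bound with an explicit constant.

**Lemma S.1.** *Let $B_m$ be an $m\times m$ standard Gaussian matrix, $W=B_m^TB_m$ and $y=\sqrt{m\omega}$. If $100\le y\le m/20$, then*
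$$\mathbb P\big(\log\det(I+\omega W^{-1})\le1.7y\big)\le e^{-y^2/2000}.\tag{S.1}$$

*Proof.* Let $N$ and $B_j$ be further independent standard Gaussian matrices, of sizes $m\times j$ and $j\times j$. The kernel of $[B_m,-N]$ and the range of $\binom{N}{B_j}$ are both uniformly distributed $j$-dimensional subspaces of $\mathbb R^{m+j}$. Writing them as graphs over $\mathbb R^j$ gives
$$B_m^{-1}N\overset d=NB_j^{-1}.\tag{S.2}$$
Apply $\exp(-\frac\omega2\|\cdot\|_F^2)$ to both sides and integrate over $N$ first. This yields
$$\mathbb E\det(I+\omega W^{-1})^{-j/2}=\mathbb E\det\big(I+\omega(B_j^TB_j)^{-1}\big)^{-m/2}.$$
Let $\chi=\|B_j\|_F^2$. By $\log(1+t)\ge t/(1+t)$, Jensen's inequality and the arithmetic–geometric mean inequality,
$$\frac m2\log\det\big(I+\omega(B_j^TB_j)^{-1}\big)\ge\frac{y^2j^2}{2(\chi+\omega j)}\ge\sqrt{0.9}\,yj-0.45(\chi+\omega j).$$
Since $\mathbb Ee^{0.45\chi}=10^{j^2/2}$, Markov's inequality bounds the probability in (S.1) by
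$$\exp\Big(j\big[0.85y-\sqrt{0.9}\,y+0.45\omega+\tfrac j2\log10\big]\Big).$$
Take $j=\lfloor y/20\rfloor\ge y/25$. As $\omega\le y/20$, the square bracket is at most $-0.018y$, and (S.1) follows. ∎

**Proof of Lemma 3.1.** By (G1) and $n\ge3m$, outside an event of exponentially small probability,
$$0.49m\,I\preceq AA^T\preceq4n\,I.\tag{S.3}$$

(i) Apply (G2) to all sets of $\lfloor(1-\beta/2)m\rfloor$ columns. For a small constant $a>0$, the probability that one of them has $\sigma_{\min}\le a\sqrt m$ is at most
$$2^n(2ea/\beta)^{\beta m/2}\le e^{-n}.$$
Off this event, (S.3) gives $\|Qh_T\|\ge\frac12a\sqrt\delta\,\|h_T\|$. The claim follows from $\|Qh_T\|\le\|Qh\|+\|h_{T^c}\|$.

(ii) Fix $S$ of size $m$, and put $W=A_S^TA_S$. By (S.3),
$$W/(4n)\preceq G\preceq W/(0.49m).$$
Lemma S.1 with $\omega=0.49mt^2$ gives
$$\Lambda(t)\ge1.19\,mt,\tag{S.4}$$
outside a further event of probability at most $\exp(-0.49m^2t^2/2000)$.

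Let $\theta_1^2\le\dots\le\theta_m^2$ be the eigenvalues of $G$. By (G3), outside an event of probability at most $C_1me^{-c_0m^2r^2}$, we have $\theta_j\ge c'j/m$ for all $j\ge mr$. For $j>m/2$ this follows by monotonicity. Therefore
$$H:=\sum_j\frac{r^2}{r^2+\theta_j^2}\le K_3mr,$$
where $c'$ and $K_3$ depend only on $\delta$. Since $v\Lambda'(v)\le2H$ for $v\le r$,
$$\Lambda(r)\le\Lambda(t)+2K_3mr\log(1/\varepsilon).$$
If (2.6) held, we would obtain
$$(1-2\varepsilon^2)\Lambda(t)\le mt\big[1.1+2\varepsilon\big(1+2K_3\log(1/\varepsilon)\big)\big].$$
This contradicts (S.4) for a small $\varepsilon$ depending only on $\delta$.

Finally, $m^2r^2\ge\delta^2K_0n$. Choose $K_0$ so large that the two exceptional probabilities are at most $4^{-n}$, and take a union bound over $S$. ∎

**Proof of (3.6).** We use a weighted second moment. A random set of size $m$ meets a fixed one in more than $m/2$ elements with probability at most $e^{-m/18}$, by Hoeffding's inequality. Greedy selection therefore gives a family $\mathcal S$ of at least $e^{m/18}$ sets of size $m$, whose pairwise intersections have at most $m/2$ elements.

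Fix $0<\omega\le1/36$. For $|T|=\ell\le m$, the matrix $W_T=A_T^TA_T$ has density proportional to $\det(W)^{(m-\ell-1)/2}e^{-\operatorname{tr}W/2}$. The likelihood ratio of the law of $W_T+\omega I$ to that of $W_T$ is thus
$$X_T=\mathbf 1_{\{W_T\succ\omega I\}}\,e^{\omega\ell/2}\det(I-\omega W_T^{-1})^{(m-\ell-1)/2}.$$
Adding $\omega I$ commutes with taking principal submatrices. Together with rotation invariance, this gives $\mathbb E[X_S\mid A_T]=X_T$ for $T\subseteq S$. For distinct $S,S'\in\mathcal S$ and $T=S\cap S'$, conditional independence yields
$$\mathbb EX_SX_{S'}=\mathbb EX_T^2\le\mathbb E\exp\big(\omega\ell-\omega(m-\ell-1)\operatorname{tr}W_T^{-1}\big)\le\mathbb Ee^{\omega(\ell-Z)},$$
where
$$Z=(m-\ell-1)\sum_{j\le\ell}\min\{\sigma_j(A_T)^{-2},\,100/m\}.$$

The inverse Wishart moments satisfy $\mathbb E\operatorname{tr}W_T^{-1}=\ell/(m-\ell-1)$ and $\mathbb E(\operatorname{tr}W_T^{-1})^2=O(1)$ for $\ell\le m/2$. By (G1), the truncation in $Z$ is active with exponentially small probability. Hence $\mathbb EZ=\ell-o(1)$, uniformly in $\ell$.

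The vector of singular values is 1-Lipschitz in the Frobenius norm, so $Z$ is $2000$-Lipschitz in $A_T$. Gaussian concentration gives
$$\mathbb EX_SX_{S'}\le e^{C_2\omega^2+o(1)}$$
for an absolute constant $C_2$.

To control the diagonal terms, put $\widetilde X_S=X_S\mathbf 1_{\{X_S\le e^{m/36}\}}$. By the definition of the likelihood ratio,
$$\mathbb E\widetilde X_S=\mathbb P\big(\omega m+\log\det(I+\omega W_S^{-1})\le m/18\big).$$
By (G2) and (G3), with probability tending to one, all singular values of $A_S$ exceed $1/m$, and the $j$th smallest is at least a constant times $j/\sqrt m$ for all $j\ge\sqrt m$. The log-determinant is then $O(\sqrt m\log m)$, so $\mathbb E\widetilde X_S\to1$. Also $\mathbb E\widetilde X_S^2\le e^{m/36}$.

The Cauchy–Schwarz inequality now gives
$$\mathbb P\Big(\sum_{S\in\mathcal S}\widetilde X_S>0\Big)\ge\frac{1-o(1)}{e^{C_2\omega^2+o(1)}+e^{-m/36}}.$$
For small $\omega$ and large $n$, this exceeds $1-\eta/2$. On this event some $W_S\succ\omega I$, and (S.3) gives $Q_{SS}\succ\frac{\omega}{4n}I$. ∎
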